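# Distributed Optimization: How Far the Nodes Travel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far a node can travel, relative to the range of motion in the network, when $N$ nodes run the consensus-plus-gradient flow for convex objectives on $\mathbb R^m$. Known bounds for convex gradient flows are exponential in $N$ and do not cover directed graphs. We prove that the ratio is at most $C_mN^2\log N$ on every fixed digraph, whatever the weights and objectives. For weights of comparable size, we determine the worst case up to one logarithm: it lies between $\log N$ and $\log^2N$ on symmetric graphs, and between $N$ and $N\log N$ on balanced digraphs. General weighted digraphs are strictly worse for $m\ge9$, since the ratio can reach $N^{3/2-2/(m-4)}$. For switching graphs, the common solution set guarantees finite travel if and only if it has an interior point or is a hyperplane.

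## 1 Introduction

### 1.1 Motivation

Shi, Proutiere and Johansson [1] studied a flow in which each node moves toward its neighbors and down the gradient of its own convex objective. They proved optimal consensus when the objectives share a minimizer. They also noted that the flow has a convex potential on bidirectional graphs, but in general has none on directed graphs.

Their convergence theorem does not distinguish these two cases. A quantity that should is the distance a node travels, because a potential prevents circling. For mobile agents this distance is a physical cost. We ask how it scales with the size of the network, and whether badly scaled weights or nearly flat objectives can make it arbitrarily large.

### 1.2 Related Works

The flow is the continuous-time form of the method of [2], and it includes the consensus–projection flow of [3].

Bounded trajectories of convex gradient flows in $\mathbb R^d$ have finite length [4, 5]. The reason is that they are self-contracted, and this property suffices in any norm [6]; see [7] for relaxations. The general bound in [4, 8] is $2^{O(d\log d)}$. Better bounds are known for quadratic, separable or well-conditioned objectives [8]. For a symmetric network $d=mN$, so the general bound is exponential in $N$. Other convergent optimization dynamics can have infinite length [9]. Total movement in averaging systems without objectives was studied by Chazelle [10]. We know of no earlier bound polynomial in $N$ for general convex objectives, even on symmetric graphs.

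Our upper bounds use the theorem of [6] and adapt three classical ideas. These are Brézis's smoothing estimate for subgradient flows [11], sector inequalities obtained from cycle decompositions [12], and the separation of a Markov chain into time scales [13]. That an interior point gives bounded variation is classical for a single monotone flow [11].

### 1.3 Main Contribution

For fixed graphs, we bound the worst ratio of travel to range as follows. Constants depend on $m$ and, in the first two rows, on the ratio of the largest to the smallest weight.

| Networks | Lower bound | Upper bound |
|---|---|---|
| Symmetric, comparable weights | $\log N$ | $\log^2N$ |
| Balanced, comparable weights | $N$ | $N\log N$ |
| All weighted digraphs | $N^{3/2-2/(m-4)}$ for $m\ge5$ | $N^2\log N$ |

The upper bounds assume only that the objectives are convex and $C^1$. For time-varying graphs, we characterize the solution sets that guarantee finite travel.

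### 1.4 Paper Organization

Section 2 collects the tools and Section 3 states the problem. Sections 4 and 5 treat fixed and time-varying graphs, and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2 Preliminaries

Throughout, $N\ge2$. The letter $c$ denotes positive absolute constants, and $c_m,C_m$ denote positive constants depending only on $m$. Their values may change from line to line.

### 2.1 Directed Graphs

Let $\mathcal V=\{1,\dots,N\}$, and let $a_{ij}\ge0$ be the weight of the arc $(j,i)$, with $a_{ii}=0$. The Laplacian acts on scalar or vector data by
$$(Lu)_i=\sum_ja_{ij}(u_i-u_j).$$
The graph is *symmetric* if $a_{ij}=a_{ji}$, and *balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$.

Probability vectors are rows, and $e_i$ is the unit mass at $i$. A strongly connected graph has a unique probability vector $p>0$ with $pL=0$, which is uniform if the graph is balanced. For a probability vector $\nu$, put $\langle u,w\rangle_\nu=\sum_i\nu_i\langle u_i,w_i\rangle$, with seminorm $\|\cdot\|_\nu$.

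The matrices $e^{-\tau L}$ and $G_\tau=(I+\tau L)^{-1}$ are stochastic. Since $G_\tau-I=-\tau LG_\tau$ and $e^{-\tau L}-I=-\int_0^\tau Le^{-tL}dt$,
$$\|\nu G_\tau-\nu\|_1\le\tau\|\nu L\|_1,\qquad\|\nu e^{-\tau L}-\nu\|_1\le\tau\|\nu L\|_1.\tag{1}$$

### 2.2 Self-contracted Sequences

**Lemma 1** ([6, Theorem 3.1]). *Let $\|\cdot\|_*$ be a norm on $\mathbb R^d$. Suppose that $\|Q_j-Q_l\|_*\le\|Q_i-Q_l\|_*$ whenever $0\le i\le j\le l\le n$. Then $\sum_j|Q_j-Q_{j-1}|\le C|Q_n-Q_0|$, where $C$ depends only on $d$ and the norm.*

We need a version that tolerates errors and whose constant does not depend on the ambient dimension.

**Lemma 2.** *Let $P$ be an orthogonal projector of rank $m$ in a Euclidean space. Suppose that $\eta_j\ge0$ and*
$$\|q_j-q_l\|\le\|q_{j-1}-q_l\|+\eta_j\qquad(1\le j<l\le n).$$
*With $\omega_j=\|(I-P)(q_j-q_{j-1})\|$, we have*
$$\sum_j\|q_j-q_{j-1}\|\le C_m\Big(\|q_n-q_0\|+\sum_j(\eta_j+\omega_j)\Big).$$

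*Proof.* Give $\mathbb R^m\times\mathbb R\times\mathbb R$ the norm $\|(y,W,E)\|_*=\sqrt{|y|^2+W^2}+|E|$, and set
$$Q_j=\Big(Pq_j,\ \sum_{i\le j}\omega_i,\ \sum_{i\le j}(\eta_i+\omega_i)\Big).$$
For $j<l$, let $a=\|P(q_j-q_l)\|$, $a'=\|P(q_{j-1}-q_l)\|$ and $b=\|(I-P)(q_j-q_l)\|$. The hypothesis gives
$$\sqrt{a^2+b^2}-\sqrt{a'^2+b^2}\le\eta_j+\omega_j.$$
The positive part of the left side is nonincreasing in $b$. We may therefore replace $b$ by $\sum_{j<i\le l}\omega_i\ge b$, which yields $\|Q_j-Q_l\|_*\le\|Q_{j-1}-Q_l\|_*$. Now apply Lemma 1 and use $\|q_j-q_{j-1}\|\le|Q_j-Q_{j-1}|$. $\square$

## 3 Problem Definition

### 3.1 Node Dynamics

Node $i$ has a state $x_i\in\mathbb R^m$ that obeys
$$\dot x_i=\sum_ja_{ij}(x_j-x_i)-\nabla f_i(x_i).\tag{2}$$

**A1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex and $C^1$.

The vector field is continuous and one-sided Lipschitz, so solutions exist and are unique for all $t\ge0$. Let $u$ be the difference of two solutions, and put $U_i=|u_i|^2$. Monotonicity of $\nabla f_i$ gives
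$$\dot U_i\le-(LU)_i-\sum_ja_{ij}|u_i-u_j|^2,\qquad\text{hence}\qquad U(t+h)\le e^{-hL}U(t).\tag{3}$$
If the $f_i$ are $C^2$, then (3) also holds for $u=\dot x$. If one of the two solutions has an added forcing of size at most $\eta$ at each node, the same computation at a maximizing index gives
$$\max_i|u_i(t)|\le\max_i|u_i(0)|+\eta t.\tag{4}$$

### 3.2 Problem

**Definition 1.** The *travel* of node $i$ and the *range* of the trajectory up to time $T$ are
$$\ell_i(T)=\int_0^T|\dot x_i|\,dt,\qquad D(T)=\max_j\max_{0\le s,t\le T}|x_j(s)-x_j(t)|.$$

The problem is to determine how large $\ell_i(T)/D(T)$ can be.

**Remark 1.** If (2) has an equilibrium $x^*$, then (3) gives $D(T)\le2\max_j|x_j(0)-x_j^*|$ for all $T$. A common minimizer of the $f_i$ provides an equilibrium. In that case our bounds control the total travel by the initial distance to a solution.

## 4 Fixed Graphs

**Theorem 1.** *Let A1 hold. For every weighted digraph, trajectory, node $i$ and time $T$,*
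$$\ell_i(T)\le C_mN^2\log N\cdot D(T).$$

**Theorem 2.** *Let A1 hold. Let the graph be strongly connected, with positive weights in $[a_*,a^*]$, and put $\kappa=a^*/a_*$.*

*(i) If it is symmetric, then $\ell_i(T)\le C_m\log N\log(N\kappa)\,D(T)$.*

*(ii) If it is balanced, then $\ell_i(T)\le C_mN\log(N\kappa)\,D(T)$.*

**Theorem 3.** *For all large $N$, there are strongly connected networks, with objectives that satisfy A1 and share a minimizer, in which $\ell_i(T)/D(T)$ reaches*

*(i) $c\log N$, on a symmetric graph with unit weights;*

*(ii) $cN$, on a balanced graph with unit weights;*

*(iii) $c_mN^{3/2-2/(m-4)}$, on a weighted digraph, if $m\ge5$.*

**Remark 2.** In [1], $\epsilon$-optimal consensus is obtained by multiplying symmetric weights by a large gain. This leaves $\kappa$ unchanged, and Assumption A5 of [1] keeps the equilibria bounded. By Theorem 2, the travel from a given initial state stays bounded as $\epsilon\to0$.

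To prove the upper bounds, we split time into dyadic intervals. On each interval, travel is controlled by the displacement of the nodes that influence node $i$ at that time scale. A group of nodes that moves almost as one point of $\mathbb R^m$ accumulates little displacement, however many intervals it lasts. Fewer than $2N$ such groups ever matter.

### 4.1 Preliminary Lemmas

Length is lower semicontinuous under uniform convergence. By (4) and mollification, we may thus assume $f_i\in C^2$ in Theorems 1 and 2. Rescale time so that $T=1$, and write $D=D(1)$.

For integers $k\le-1$, put $I_k=[2^k,2^{k+1}]$ and $\tau_k=3\cdot2^{k-1}$. Define
$$d_k(\nu)=\max_{s,t\in I_k}\|x(s)-x(t)\|_\nu\le D,\qquad s_k(\nu)=\Big(2^k\int_{I_k}\|\dot x\|_\nu^2\,dt\Big)^{1/2}.$$
By Cauchy–Schwarz, $\ell_i(1)\le\sum_ks_k(e_i)$. For $s,t\in[0,1]$ we also have
$$\|x(s)-x(t)\|_{\nu'}\le\|x(s)-x(t)\|_\nu+D\|\nu'-\nu\|_1^{1/2}.\tag{5}$$

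The first lemma substitutes for the missing potential. It is proved in Appendix A.1.

**Lemma 3.** *Let $\nu$ be a probability vector, $\mu=\nu G_\tau$, and $\mathcal B(u,w)=\langle u+\tau Lu,w\rangle_\mu$. Then*
$$\mathcal B(u,u)\ge\tfrac12\|u\|_\nu^2,\qquad|\mathcal B(u,w)|\le K\sqrt{\mathcal B(u,u)\mathcal B(w,w)},$$
*with $K=N+2$. If the graph is symmetric and $\mu>0$, one may take $K=3+\log(1/\min_j\mu_j)$.*

The second lemma bounds speed by displacement. It is proved in Appendix A.2.

**Lemma 4.** *With $\mu=\nu G_{\tau_k}$ and $K$ as in Lemma 3,*
$$s_k(\nu)\le18K\big(d_{k-1}(\mu)+d_k(\mu)\big).$$

The third lemma concerns a group of nodes that agrees internally by time $\alpha$ and is nearly isolated until time $\beta$. It is proved in Appendix A.3. Let $P_\nu$ replace every $u_i$ by $\sum_j\nu_ju_j$.

**Lemma 5.** *Let $\nu$ be a probability vector, $\alpha\in[0,\infty)$ and $\beta\in(0,\infty]$. Suppose that $\|\nu L\|_1\le1/\beta$ and that, for all $u$,*
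$$\|u-P_\nu u\|_\nu^2\le\alpha\sum_{i,j}\nu_ia_{ij}|u_i-u_j|^2.$$
*Then $\sum_{k:\,\alpha\le2^k\le\beta}d_k(\nu)\le C_mD\log N$.*

### 4.2 Proof of Theorem 1

By (4) and lower semicontinuity, we may add a small constant to all weights. So assume that the graph is strongly connected.

*Step 1: clusters.* Put $w_{jl}=\frac12(p_ja_{jl}+p_la_{lj})$. A *cluster* is a connected component of the undirected graph with edges $\{w_{jl}\ge\theta\}$, for some $\theta\in(0,\infty]$. Any two clusters are nested or disjoint, so there are fewer than $2N$.

Let $\theta_C$ be the largest $\theta$ for which $C$ is a component. For $C\ne\mathcal V$, let $C^+$ be the smallest cluster strictly containing $C$. Then $\theta_{C^+}=\max\{w_{jl}:j\in C,\ l\notin C\}$. Define
$$\nu^C=\frac{p|_C}{p(C)},\qquad\alpha_C=\frac{p(C)}{\theta_C},\qquad\beta_C=\frac{p(C)}{\theta_{C^+}},$$
with $\alpha_C=0$ for singletons and $\beta_{\mathcal V}=\infty$.

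Any $j,l\in C$ are joined within $C$ by fewer than $N$ edges with $w\ge\theta_C$. Hence
$$|u_j-u_l|^2\le\frac N{2\theta_C}\sum_{j',l'\in C}p_{j'}a_{j'l'}|u_{j'}-u_{l'}|^2.\tag{6}$$
For $C\ne\mathcal V$, the identity $pL=0$ gives
$$\|p|_CL\|_1=2\sum_{j\in C,\,l\notin C}w_{jl}\le N^2\theta_{C^+}.$$
So Lemma 5 applies to every $\nu^C$, with $\alpha=N\alpha_C$ and $\beta=\beta_C/N^2$. Adding at most $c\log N$ terms, each at most $D$, we get
$$\sum_{k:\,\alpha_C\le2^k\le\beta_C}d_k(\nu^C)\le C_mD\log N.\tag{7}$$

*Step 2: the resolvent.* We claim that for all $i$, all $\tau>0$ and every cluster $C\ni j$,
$$(G_\tau)_{ij}\le p_j\Big(\frac2{p(C)}+\frac N{\tau\theta_C}\Big).\tag{8}$$
Let $g$ be column $j$ of $G_\tau$, so that $g+\tau Lg=e_j^T$. A positive maximum of $g$ can occur only at $j$, so $g_i\le g_j$. Since $pg=p_j$, some $l\in C$ has $g_l\le p_j/p(C)$. Pairing the equation with $g$ in $\langle\cdot,\cdot\rangle_p$ gives
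$$\frac\tau2\sum_{j',l'}p_{j'}a_{j'l'}(g_{j'}-g_{l'})^2\le p_jg_j.$$
By (6),
$$g_j\le\frac{p_j}{p(C)}+\sqrt{\frac{Np_jg_j}{\tau\theta_C}}\le\frac{p_j}{p(C)}+\frac{g_j}2+\frac{Np_j}{2\tau\theta_C},$$
which proves (8).

Now let $C$ be the largest cluster containing $j$ with $\alpha_C\le\tau$. If $\tau<\beta_C$, apply (8) to $C$. Otherwise apply it to $C^+$ and use $\alpha_{C^+}>\tau$. This gives
$$(G_\tau)_{ij}\le\begin{cases}(2+N\alpha_C/\tau)\,\nu_j^C,&\tau<\beta_C,\\(N+2)(\beta_C/\tau)\,\nu_j^C,&\tau\ge\beta_C.\end{cases}\tag{9}$$

*Step 3: summation.* Let $\mu^k=e_iG_{\tau_k}$ and $\Delta_k=d_{k-1}(\mu^k)+d_k(\mu^k)$. Call $k$ *exceptional* if $\gamma\le\tau_k<4N\gamma$ for some $\gamma$ among the $\alpha_C$ and $\beta_C$. There are at most $cN\log N$ exceptional indices, and each has $\Delta_k\le2D$.

For every other $k$, (9) gives
$$\Delta_k\le\sqrt3\sum_{C:\,4N\alpha_C\le\tau_k<\beta_C}\big(d_{k-1}(\nu^C)+d_k(\nu^C)\big)+2D\sum_{C:\,4N\beta_C\le\tau_k}\sqrt{\frac{(N+2)\beta_C}{\tau_k}}.$$
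Sum over $k$. By (7), each cluster contributes at most $C_mD\log N$ through the first term. It contributes at most $cD$ through the second, which is a geometric series. Thus $\sum_k\Delta_k\le C_mDN\log N$. Lemma 4 gives $\ell_i(1)\le18(N+2)\sum_k\Delta_k$, and the theorem follows. $\square$

### 4.3 Proof of Theorem 2

Here $p$ is uniform. Take $\nu=(1-1/N)e_i+p/N$ and $\mu^k=\nu G_{\tau_k}$, and define $\Delta_k$ as above. We have $\nu_i\ge1/2$ and $\mu_j^k\ge N^{-2}$. Lemma 4 therefore gives
$$\ell_i(1)\le cK\sum_k\Delta_k,$$
with $K=3+2\log N$ in case (i) and $K=N+2$ in case (ii). It remains to show that $\sum_k\Delta_k\le C_mD\log(N\kappa)$.

*Early times.* Put $\beta=1/(2Na^*)$. Every probability vector $\nu'$ satisfies $\|\nu'L\|_1\le1/\beta$. By (1) and (5), for $l\in\{k-1,k\}$,
$$d_l(\mu^k)\le d_l(e_i)+\frac1N\sum_jd_l(e_j)+D\sqrt{\tau_k/\beta}.$$
Lemma 5 applies to each $e_j$ with $\alpha=0$. So the indices with $2^k\le\beta$ contribute at most $C_mD\log N$.

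*Late times.* We have $\theta_{\mathcal V}\ge a_*/(2N)$. If $2^k\ge4N^2/a_*$, then (8) gives $\mu^k\le3p$. By (7) with $C=\mathcal V$, these indices also contribute at most $C_mD\log N$.

At most $c\log(N\kappa)$ indices remain, and each contributes at most $2D$. $\square$

### 4.4 Proof of Theorem 3

In (i) and (ii), take $f_j=0$ and use one coordinate, with values in $[-1,1]$. Then $D(T)\le2$.

#### 4.4.1 Symmetric Graphs

Take the path $1,\dots,N$. Fix a large integer $b$, and set $x_j(0)=(-1)^k$ for $b^k\le j<b^{k+1}$.

Let $S_t$ be the walk on $\mathbb Z$ that starts at $1$ and jumps each way at rate $1$. Then $x_1(t)=\mathbb E\,x_{Y_t}(0)$, where $Y_t$ is $S_t$ folded into the path. In particular, $Y_t=\max(S_t,1-S_t)$ whenever this maximum is at most $N$.

We have $\operatorname{Var}S_t=2t$ and $\max_j\mathbb P(S_t=j)\le c/\sqrt t$. Let $t_k=b^{2k+1}$ with $b^{k+1}\le N$. Then $Y_{t_k}\in[b^k,b^{k+1})$ with probability at least $1-c/\sqrt b$. For a large absolute $b$, this gives $(-1)^kx_1(t_k)\ge1/2$. So node 1 travels at least $\lfloor\log_bN\rfloor-1$.

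#### 4.4.2 Balanced Graphs

Take the directed cycle $\dot x_j=x_{j+1}-x_j$. With $\omega=e^{2\pi\mathrm i/N}$, it has the solution $x_j(t)=\operatorname{Re}(\omega^je^{-(1-\omega)t})$. Since $|\cos|\ge\cos^2$, the average over $j$ of $\ell_j(\infty)$ is at least
$$\frac{|1-\omega|}{2\operatorname{Re}(1-\omega)}=\frac1{2\sin(\pi/N)}\ge\frac N{2\pi}.$$

#### 4.4.3 General Digraphs

The construction uses one directed cycle many times. A sequence of ever slower hubs drags it to different sites, and at each site the objectives make it spiral.

*Step 1: the network.* Let $n=\lceil N/2\rceil\ge8$ and $\omega=e^{2\pi\mathrm i/n}$. Write states as $(y,z,h)\in\mathbb R^{m-3}\times\mathbb C\times\mathbb R$. By packing the unit sphere, choose unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^{m-3}$ with
$$\langle\xi_k,\xi_l\rangle\le1-8\rho\quad(k\ne l),\qquad\rho=c_mn^{-2/(m-4)}\le\tfrac18.$$
Put
$$\delta=\frac\rho{\sqrt{8n}},\qquad\lambda_0=\frac{8\delta}n,\qquad\sigma_k(y)=6\delta+\frac\delta\rho\big(\langle\xi_k,y\rangle-1\big).$$
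Let $\psi(0)=0$ and $\psi'(r)=\min\{\max\{r,0\},1\}$. For $j=1,\dots,n$, define
$$g_j^k(y,z,h)=\epsilon_k^2\Big[\psi\Big(\sigma_k(y)+\operatorname{Re}(\bar\omega^jz)-\frac h{\epsilon_k}\Big)+\lambda_0\delta\,\psi\Big(\frac h{\epsilon_k\delta}-1\Big)\Big].$$
These functions are convex, $C^1$, nonnegative and zero at the origin. Their gradients are uniformly $O(\epsilon_k)$.

The network $\Sigma_k$ consists of the unit-weight directed $n$-cycle and $k$ hubs. Each cycle node gives weight $b_l\le n^{-3}$ to hub $l$, and hub $l$ gives weight $b_l'$ to each cycle node. Cycle node $j$ has objective $\sum_{l\le k}g_j^l$ and starts at the origin. Hub $l$ has objective $0$ and starts at $(\xi_l,\delta,0)$. By (3), all states stay in the ball of radius $2$.

Put $\ell_0=e^{-37}n\delta$. We choose $b_k,b_k',\epsilon_k>0$ inductively, in that order, so that in $\Sigma_k$ node 1 travels more than $k\ell_0$ by some time $T_k$.

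Passing from $\Sigma_{k-1}$ to $\Sigma_k$ adds a forcing of size at most $4b_k+O(\epsilon_k)$ to the old nodes, whatever $b_k'$ is. By (4) and lower semicontinuity, the bound on $[0,T_{k-1}]$ survives if $b_k$ and $\epsilon_k$ are small. Fix such a $b_k$. We must gain more than $\ell_0$ after $T_{k-1}$.

*Step 2: a spiralling trajectory.* Fix $b_k'$ for now, and write $\epsilon=\epsilon_k$ and $H=h/\epsilon$. Consider the affine system in which the hubs follow (2) and the cycle nodes obey
$$\dot y_j=-(Ly)_j-\epsilon^2\lambda_j\frac\delta\rho\xi_k,\qquad\dot z_j=-(Lz)_j-\epsilon^2\lambda_j\omega^j,\qquad\dot H_j=-(LH)_j+\lambda_j-\lambda_0,\tag{10}$$
where $\lambda_j=\sigma_k(y_j)+\operatorname{Re}(\bar\omega^jz_j)-H_j$. It agrees with $\Sigma_k$ as long as
$$0<\lambda_j<1,\qquad H_j>2\delta,\qquad\nabla g_j^l(x_j)=0\quad(l<k).\tag{11}$$

As $\epsilon\to0$, the $p$-averages of $y$ and $z$ are slow. The deviations from these averages, together with $H$, are fast. The fast matrix is block triangular. Its diagonal blocks are $-L$ on vectors of $p$-average zero, and $-L-E$, where $E$ is the diagonal indicator of the cycle. Both are Hurwitz by strong connectivity.

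Put $\Lambda=1-\bar\omega+\sum_{l\le k}b_l$ and $\zeta=\Lambda/(1+\Lambda)$. When all nodes share the values $(y,z)$, substitution shows that the fast equilibrium has $H=\sigma_k(y)-\lambda_0$ at the hubs and
$$H_j=\sigma_k(y)-\lambda_0+\operatorname{Re}\frac{\bar\omega^jz}{1+\Lambda},\qquad\lambda_j=\lambda_0+\operatorname{Re}(\bar\omega^j\zeta z)\tag{12}$$
on the cycle.

The vector $p$ is proportional to $1$ at each cycle node and to $b_l/b_l'$ at hub $l$. In the slow time $\vartheta=np_1\epsilon^2t$, the reduced equations are therefore $y'=-\lambda_0(\delta/\rho)\xi_k$ and $z'=-\zeta z/2$. Their solution from $(\xi_k,\delta)$ is
$$y=(1-\rho\vartheta/n^2)\,\xi_k,\qquad z=\delta e^{-\zeta\vartheta/2}.\tag{13}$$
Start (10) with $(y,z)=(\xi_k,\delta)$ at every node and $H$ at its fast equilibrium. By Tikhonov's theorem for a Hurwitz linear fast subsystem [14, Theorem 11.1], this solution converges to (12)–(13) as $\epsilon\to0$, uniformly on $0\le\vartheta\le n^2$.

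We have $4/n\le|\Lambda|\le7/n$ and $0<\operatorname{Re}\Lambda\le21/n^2$. Hence
$$1/n\le|\zeta|\le7/n,\qquad0<\operatorname{Re}\zeta\le70/n^2.$$
Along (12)–(13), it follows that $|z|\le\delta$, $\delta/n\le\lambda_j\le15\delta/n$ and $H_j\ge3\delta$. Also $\sigma_l(y)\le-2\delta$ for $l<k$. Since $h=\epsilon H\to0$, the conditions (11) hold for small $\epsilon$. So this solution is a trajectory of $\Sigma_k$ on the stated interval.

On $n^2/2\le\vartheta\le n^2$, the curve (13) has length at least $e^{-35}n\delta/4>\ell_0$.

*Step 3: comparison.* The actual initial state differs from that of Step 2 by $O(\epsilon)$ at hub $k$, and by at most $5$ at every other node. Let $p_*$ be the entry of $p$ at hub $k$.

The times with $n^2/2\le\vartheta\le n^2$ tend to infinity as $\epsilon\to0$. They eventually exceed $T_{k-1}$, and on them the rows of $e^{-tL}$ tend to $p$. By (3), the $(y,z)$ coordinates of node 1 then stay within $5\sqrt{1-p_*}+o(1)$ of (13).

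The curve (13) does not depend on $b_k'$, and $p_*\to1$ as $b_k'\to0$. Choose $b_k'$ small, and then $\epsilon_k$ small. By lower semicontinuity, node 1 gains more than $\ell_0$, which completes the induction.

With $k=N-n$, the travel exceeds $cn^{3/2}\rho$ while $D\le4$. $\square$

## 5 Time-varying Graphs

We now let the weights in (2) depend on time, under the assumptions of [1].

**A2.** Consecutive switches of the graph are at least $\tau_D>0$ apart. The weights of present arcs are piecewise continuous and lie in a fixed interval $[a_*,a^*]\subset(0,\infty)$. For some $T_0$, the union of the graphs over each interval $[t,t+T_0)$ is strongly connected.

In [1], an interior point of the common solution set is used to prove that the states converge. The next theorem shows that this condition is, with one exception, exactly what guarantees finite travel.

**Theorem 4.** *For a nonempty closed convex set $X\subseteq\mathbb R^m$, the following are equivalent.*

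*(i) In every network satisfying A1, A2 and $\bigcap_i\arg\min f_i=X$, all trajectories have finite length.*

*(ii) $X$ has an interior point or is a hyperplane.*

### 5.1 Sufficiency

Put $\gamma_i=|\nabla f_i(x_i)|$. We first find functions $V_i\ge0$ such that, almost everywhere,
$$\dot V\le-L(t)V-\gamma.\tag{14}$$
If $X$ contains the ball of radius $\rho$ about $z$, convexity gives $\langle\nabla f_i(x_i),x_i-z\rangle\ge\rho\gamma_i$. Take $V_i=|x_i-z|^2/(2\rho)$.

If $X$ is a hyperplane, each $f_i$ is constant on $X$, and by convexity on every parallel hyperplane. Its gradient is thus normal to $X$, points away from $X$, and vanishes on $X$. Take $V_i=\operatorname{dist}(x_i,X)$.

Let $\Psi(t,s)$ be the stochastic transition matrix of $\dot u=-L(t)u$. In any interval of length $T_0+2\tau_D$, every arc of some strongly connected graph is present for a time $\tau_D$. The corresponding entries of $\Psi$, and the diagonal entries, have a uniform positive lower bound. Multiplying $N-1$ such matrices gives $T_1,\eta>0$ with $\Psi(t,s)\ge\eta$ entrywise whenever $t-s\ge T_1$. Then (14) yields
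$$0\le V_1(t)\le\max_jV_j(0)-\eta\int_0^{t-T_1}\sum_j\gamma_j\,ds.$$
So the gradients are integrable.

The same entrywise bound shows that $\Psi(t,s)$ contracts disagreement exponentially in $t-s$. By variation of constants, $\max_{i,j}|x_i-x_j|$ is integrable. By (2), so is every $|\dot x_i|$.

### 5.2 Necessity

If (ii) fails, $X$ is a proper subset of a hyperplane. Choose coordinates $(z,h)$ in which this hyperplane is $h=0$. Take two nodes with
$$f_1=\tfrac12\big(\operatorname{dist}(z,X)^2-h\big)_+^2,\qquad f_2=\tfrac12\big(\operatorname{dist}(z,X)^2+h\big)_+^2.$$
They satisfy A1, and their common solution set is $X$. Let $a_{12}=a_{21}=a(t)$ be $0$ on the "off" intervals $[2k,2k+1)$ and $1$ on the remaining "on" intervals.

Choose $z_0\in X$ and a unit vector $\xi$, parallel to the hyperplane, such that the ray $z_0+r\xi$, $r\ge0$, projects to $z_0$. Start both nodes at $(z_0+\xi,0)$. Then $x_{1,2}=(z_0+r\xi,\pm h)$, where
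$$\dot r=-2rq,\qquad\dot h=q-2a(t)h,\qquad q=(r^2-h)_+.$$

Suppose that the length is finite. Then $q$ has finite variation, and $\int_{\rm off}q\le\int|\dot h|<\infty$. Comparing each on interval with the preceding off interval gives $\int_0^\infty q<\infty$. Hence $r$ is bounded away from zero.

On the other hand, $2\int_{\rm on}|h|\le\int(q+|\dot h|)<\infty$. Since $r^2\le q+|h|$, we get $\int_{\rm on}r^2<\infty$, a contradiction. $\square$

## 6 Conclusions

On a fixed graph, no choice of weights or convex objectives makes the ratio of travel to range more than polynomial in $N$. For comparable weights, the worst case is polylogarithmic on symmetric graphs and nearly linear on balanced digraphs. General weighted digraphs are worse still when $m\ge9$.

Two gaps remain. Each bound in Theorem 2 exceeds its lower bound by a factor $\log N$. For general digraphs, the infimum of the exponents of $N$ valid in every dimension lies in $[3/2,2]$, and we have not determined it.

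## Appendix

### A.1 Proof of Lemma 3

Add a node $0$ with $u_0=w_0=0$. For $i,j\ge1$, put
$$F_{ij}=\tau\mu_ia_{ij},\qquad F_{i0}=\mu_i,\qquad F_{0i}=\nu_i.$$
Since $\mu+\tau\mu L=\nu$, inflow equals outflow at every node. Summing over $i,j\in\{0,\dots,N\}$,
$$\mathcal B(u,w)=\sum F_{ij}\langle u_i-u_j,w_i\rangle,\qquad\mathcal B(u,u)=\tfrac12\sum F_{ij}|u_i-u_j|^2\ge\tfrac12\|u\|_\nu^2.$$

Split $F_{ij}=\min(F_{ij},F_{ji})+F'_{ij}$. By Cauchy–Schwarz, the symmetric part contributes at most $\sqrt{\mathcal B(u,u)\mathcal B(w,w)}$ in absolute value.

The remainder $F'$ is a nonnegative circulation, so it is a positive combination of simple directed cycles. On its support put $r_{ij}=F'_{ij}/F_{ij}\in(0,1]$. Let $M$ be the largest sum of the $r_{ij}$ along one of these cycles.

On a cycle $Z$, the differences $u_i-u_j$ sum to zero. We may therefore subtract from $w$ its value at one node of $Z$, which gives
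$$\Big|\sum_Z\langle u_i-u_j,w_i\rangle\Big|\le\frac12\sum_Z|u_i-u_j|\sum_Z|w_i-w_j|\le\frac M2\Big(\sum_Z\frac{|u_i-u_j|^2}{r_{ij}}\Big)^{1/2}\Big(\sum_Z\frac{|w_i-w_j|^2}{r_{ij}}\Big)^{1/2}.$$
Sum over the cycles with their coefficients, and use Cauchy–Schwarz and $F'_{ij}/r_{ij}=F_{ij}$. This proves the inequality with $K=1+M$. Always $M\le N+1$.

In the symmetric case, $F'_{ij}>0$ with $i,j\ge1$ forces $\mu_i>\mu_j$. Then $r_{ij}=1-\mu_j/\mu_i\le\log(\mu_i/\mu_j)$. Every cycle must pass through $0$, and the logarithms telescope along the rest of it. Hence $M\le2+\log(1/\min_j\mu_j)$. $\square$

### A.2 Proof of Lemma 4

Rescale $I_{k-1}\cup I_k$, which has length $\tau=\tau_k$, to $[0,1]$. Then $I_k$ becomes $[1/3,1]$. Let $v$ be the velocity in the new time, and put
$$d=d_{k-1}(\mu)+d_k(\mu),\qquad J=\int_0^1t\|v\|_\mu^2\,dt.$$
For $t,r\in[0,1]$, let $u=x(t)-x(r)$, so that $\|u\|_\mu\le d$. Define
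$$\Phi(t,r)=\tau\sum_i\mu_i\big[f_i(x_i(t))-f_i(x_i(r))-\langle\nabla f_i(x_i(r)),u_i\rangle\big]\ge0.$$
Write $\nabla f(x)=(\nabla f_i(x_i))_i$. For any $w$, (2) gives
$$\langle v(t)-v(r),w\rangle_\mu+\mathcal B(u,w)+\tau\langle\nabla f(x(t))-\nabla f(x(r)),w\rangle_\mu=\langle u,w\rangle_\mu.\tag{15}$$

First take $w=u$. The first term is $\frac12(\partial_t+\partial_r)\|u\|_\mu^2$, whose integral over $[0,1]^2$ is at least $-d^2$. The third term is $\Phi(t,r)+\Phi(r,t)$. Hence
$$\iint\big(\mathcal B(u,u)+\Phi\big)\,dt\,dr\le2d^2.\tag{16}$$

Next, differentiating (2) and using convexity gives $\frac12\frac d{dt}\|v\|_\mu^2\le\|v\|_\mu^2-\mathcal B(v,v)$. Multiply by $t^2$ and integrate to get
$$\int_0^1t^2\mathcal B(v,v)\,dt\le2J.\tag{17}$$

Finally take $w=tv(t)$ in (15), and integrate over the square. The term $t\|v(t)\|_\mu^2$ gives $J$. The other terms are bounded as follows.

- The integrals of $t\langle v(r),v(t)\rangle_\mu$ and $t\langle u,v(t)\rangle_\mu$ are each at most $d\sqrt{J/2}$ in absolute value. For the first, integrate in $r$ before estimating.
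- The integral of $\mathcal B(u,tv)$ is at most $2Kd\sqrt J$ in absolute value, by Lemma 3, (16) and (17).
- The gradient term equals $t\,\partial_t\Phi$. Its integral is at least $-\iint\Phi\ge-2d^2$.

Thus $J\le(2K+\sqrt2)d\sqrt J+2d^2$. Since $K\ge3$, we get $\sqrt J\le3Kd$. By Lemma 3 and (17),
$$s_k(\nu)^2\le\int_{1/3}^1\|v\|_\nu^2\,dt\le18\int_0^1t^2\mathcal B(v,v)\,dt\le36J\le(18Kd)^2.\qquad\square$$

### A.3 Proof of Lemma 5

Drop $\nu$ from $d_k$, $s_k$, $P_\nu$ and $\|\cdot\|_\nu$. Restricted to the support of $\nu$, the seminorm is Euclidean and $P$ is an orthogonal projector of rank $m$.

Fix an integer $r\ge2$, to be chosen later, and let
$$W=\{k\le-r:\ 2^r\alpha\le2^k\le2^{-r}\beta\},\qquad S=\sum_{k\in W}d_k.$$
The sum $S$ is finite because $x$ is Lipschitz on $[0,1]$. The sum in the lemma is at most $S+3rD$. Also
$$\sum_{k\in W}\Big(\sqrt{\alpha2^{-k}}+\sqrt{2^k/\beta}\Big)\le c2^{-r/2}.\tag{18}$$
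Lemma 4, (1) and (5) give $s_k\le cN(d_{k-1}+d_k+D\sqrt{2^k/\beta})$. Since $W$ is an interval of integers,
$$\sum_{k\in W}(s_k+s_{k+1})\le cN(S+D).\tag{19}$$

*Step 1: motion transverse to consensus.* By Lemma 4, $s_l(\nu')\le cND$ for every $l$ and every probability vector $\nu'$. Let $k\in W$. Some $t_*\in I_{k-1}$ then satisfies $\|\dot x(t_*)\|^2\le cN^2D^24^{-k}$.

Apply (3) to $u=\dot x$, average with $\nu$, and integrate from $t_*$ to $2^{k+1}$. Using $\|\nu L\|_1\le1/\beta\le2^{-k}$, we obtain
$$\int_{I_k}\sum_{i,j}\nu_ia_{ij}|\dot x_i-\dot x_j|^2\,dt\le\|\dot x(t_*)\|^2+\frac1\beta\max_j\int_{I_{k-1}\cup I_k}|\dot x_j|^2\,dt\le cN^2D^24^{-k}.$$
The hypothesis on $\alpha$, Cauchy–Schwarz and (18) now give
$$\sum_{k\in W}\int_{I_k}\|(I-P)\dot x\|\,dt\le cND\sum_{k\in W}\sqrt{\alpha2^{-k}}\le cN2^{-r/2}D.\tag{20}$$

*Step 2: sparse samples are almost self-contracted.* Let $k_0<\dots<k_n$ be a progression in $W$ with difference $r$. Choose any $t_0\in I_{k_0}$. By the triangle inequality, we can choose $t_j\in I_{k_j}$ successively so that the points $q_j=x(t_j)$ satisfy
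$$\|q_j-q_{j-1}\|\ge d_{k_j}/2.$$

Let $1\le j<l\le n$ and $h=t_j-t_{j-1}\le2^{k_j+1}$. Then $[t_l,t_l+h]\subset I_{k_l}\cup I_{k_l+1}$. Apply (3) to two time shifts of $x$, and then use (1) and (5):
$$\|q_j-x(t_l+h)\|\le\|q_{j-1}-q_l\|+D\sqrt{h/\beta}.$$
Cauchy–Schwarz gives
$$\|x(t_l+h)-q_l\|\le\sqrt{h2^{-k_l}}\,(s_{k_l}+s_{k_l+1}).$$
So the hypothesis of Lemma 2 holds with
$$\eta_j=D\sqrt{2^{k_j+1}/\beta}+\sqrt2\sum_{l>j}2^{-r(l-j)/2}(s_{k_l}+s_{k_l+1}).$$
By (18) and (19), $\sum_j\eta_j\le cN2^{-r/2}(S+D)$. By (20), $\sum_j\omega_j\le cN2^{-r/2}D$.

*Step 3: conclusion.* Lemma 2 and $d_{k_0}\le D$ yield
$$\sum_{j=0}^nd_{k_j}\le C_m\big(D+N2^{-r/2}(S+D)\big).$$
Exhaust each of the $r$ residue classes of $W$ by such progressions, and add the results:
$$S\le C_mr\big(D+N2^{-r/2}(S+D)\big).$$
We can choose $r$ of order $\log N$, with a constant depending only on $m$, so that $C_mrN2^{-r/2}\le1/2$. Then $S+3rD\le C_mD\log N$. $\square$

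## References

[1] G. Shi, A. Proutiere, K. H. Johansson. Distributed optimization: convergence conditions from a dynamical system perspective. arXiv:1210.6685, 2012.

[2] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

[3] G. Shi, K. H. Johansson, Y. Hong. Reaching an optimal consensus: dynamical systems that compute intersections of convex sets. *IEEE Trans. Automat. Control* 58, 2013.

[4] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.

[6] E. Stepanov, Y. Teplitskaya. Self-contracted curves have finite length. *J. London Math. Soc.* 96, 2017; arXiv:1707.04922.

[7] A. Daniilidis, R. Deville, E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637, 2018.

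[8] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22, 2021.

[9] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

[10] B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.* 49, 2011.

[11] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[12] T. Komorowski, C. Landim, S. Olla. *Fluctuations in Markov Processes.* Springer, 2012.

[13] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[14] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
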